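\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\D}{\mathbf D}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}\newcommand{\bG}{\mathbf G}
\newcommand{\M}{\mathbf M}\newcommand{\I}{\mathbf I}
\newcommand{\bU}{\mathbf U}\newcommand{\V}{\mathbf V}
\newcommand{\x}{\mathbf x}\newcommand{\bu}{\mathbf u}
\newcommand{\h}{\mathbf h}\newcommand{\w}{\mathbf w}
\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
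\newcommand{\F}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}\newcommand{\cV}{\mathcal V}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\vc}{vec}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Asymptotically Normal Estimation in the Additive Matrix Integer-Valued Autoregressive Model with Growing Dimensions and as Few as Six Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
Matrices of counts are often large and recorded on few dates. The additive matrix integer-valued autoregressive (Add-MINAR) model describes them through row effects, column effects, and a lag coefficient and an intercept for each cell. Its existing limit theory fixes the dimensions $m,n$ and lets the length $T$ diverge. This paper removes both restrictions. First, without sparsity, a backward weighted least squares estimator is shown to be asymptotically normal for every linear combination of the parameters when $(m/n+n/m)\log^9(mnT)=o(T)$. The innovations may be correlated across cells, and when they are independent the estimator attains the information bound. Second, for independent innovations, an exact moment identity eliminates both cell-specific parameters. It yields the minimax rate for the row and column effects, up to logarithms, for every $T\ge3$, whereas two observations do not allow consistent estimation. Third, when these effects are sparse with unknown supports, an orthogonal moment estimator is asymptotically normal at the optimal rate for every $T\ge6$, including bounded $T$.

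\section{Introduction}

Counts classified in two ways, such as offences by type and district, form matrix-valued time series. Their autoregressive modelling rests on the thinning operator of \citet{SvH}, the INAR model of \citet{AA}, and its multivariate extension by \citet{Latour}. An unrestricted multivariate model for an $m\times n$ matrix has $m^2n^2$ coefficients. For continuous data, \citet{CXY} reduced this number with a bilinear form and \citet{Zhang} with an additive one.

\citet{CHG} carried the additive form over to counts. Their Add-MINAR model has a row matrix $\A$, a column matrix $\B$, cell-specific lag coefficients $\bC$ and intercepts $\D$. Their main results, Theorems 4.2 and 4.3, state that a projection estimator and a conditional least squares estimator are asymptotically normal when $m,n$ are fixed and $T\to\infty$. The projection estimator does not exist unless $T\ge mn+2$. Yet each entry of $\A$ acts on $n$ cells at every date, so large matrices should compensate for short series. The obstacle is that there are about $(m+n)^2$ other parameters. In particular, each entry of $\bC$ and $\D$ acts on a single series, which is the setting of the bias found by \citet{Nickell}.

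The closest high-dimensional results do not resolve this problem. \citet{GRC} bound the Frobenius error of a penalized estimator in a Gaussian additive model without $\bC$ and $\D$, and \citet{XSKM} give error bounds for the Gaussian bilinear model. These are rates of convergence rather than limit distributions. For counts, \citet{Fok} treat quasi-likelihood in fixed dimension, while \citet{AF} let the dimension grow but use a known network and a fixed number of coefficients. In short panels, \citet{Cham} showed that sequential moment restrictions may fail to identify common parameters when each unit has several effects. \citet{BDG} characterize moment conditions that are robust to feedback in parametric panel models, and derive them for a Poisson model with one multiplicative effect. In the Add-MINAR model each cell has two effects, the cells interact, and the common parameter is itself high-dimensional.

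This paper makes three contributions. First, Theorem \ref{t:long} extends asymptotic normality from fixed dimensions to the range $(m/n+n/m)\log^9(mnT)=o(T)$. Up to the logarithm, this only asks for more counts than parameters. For independent innovations it also improves the variance of least squares to the information bound. Second, Theorem \ref{t:three} determines the minimax risk for $(\A,\B)$, up to logarithms, for all $m,n$ and all $T\ge3$. Third, Theorem \ref{t:six} gives asymptotically normal estimators of the entries of sparse $\A$ and $\B$ for all $T\ge6$, although $\bC$ and $\D$ cannot be estimated consistently when $T$ is bounded.

Several devices are borrowed. Weighting by the inverse conditional variance is classical for branching processes \citep{WW}. Processing data backward in time to preserve a martingale structure is due to \citet{Jain}, and predictable debiasing weights appear in \citet{DJM}. The use of units whose regressor does not move is familiar from panel data \citep{GP}, and we combine it with the Poisson identity of \citet{Chen}. Correcting a penalized estimator by an orthogonal moment follows \citet{ZZ} and \citet{DML}. To our knowledge, the two exact identities in Section \ref{s:id} and the three theorems are new.

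Section 2 presents the model and the identities. Section 3 constructs the estimators, Section 4 states their properties, and Section 5 concludes. The proofs are in the Appendix.

\medskip
\noindent{\it Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and the entrywise norms are $|\cdot|_1$ and $|\cdot|_\infty$. The Kronecker and entrywise products are $\otimes$ and $\odot$, and $\avg$ is an arithmetic mean. A cell is denoted by $v=(i,j)$. Throughout, $m,n\ge2$ and
\[
N=mn,\qquad \ell=\log(mnT),\qquad \kappa=m/n+n/m,\qquad \nu_*=\min(m,n)\,T.
\]
Positive constants $c,C$ depend only on the constants $K,\rho$ of Section \ref{s:cond}, and $\asymp$ means equality up to such constants (in the Loewner order for matrices). Limits are taken along arbitrary sequences of models with $K,\rho$ fixed.

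\section{Additive Matrix Integer-Valued Autoregressive Model}

\subsection{Model Specification}

We observe $\X_1,\dots,\X_T$ from Model (III) of \citet{CHG}. The matrices $\A\in\mathbb R^{m\times m}$, $\B\in\mathbb R^{n\times n}$ and $\bC,\D\in\mathbb R^{m\times n}$ are nonnegative, and $\A,\B$ have zero diagonals. Put $\x_t=\vc(\X_t)$, $\F_t=\sigma(\X_{t'}:t'\le t)$ and
\[
\Phi=\I_n\otimes\A+\B\otimes\I_m+\diag(\vc\bC).
\]
Under Poisson thinning, each individual in cell $v'$ leaves, independently for each $v$, a Poisson$(\Phi_{vv'})$ number of offspring in cell $v$ at the next date. The matrix $\X_t$ is the sum of the offspring of $\X_{t-1}$ and an innovation $\mathbf E_t$. The innovations are i.i.d., independent of the past and of the thinning, and have Poisson$(d_v)$ entries. Their covariance is $\Sigma_E=\Cov(\vc\mathbf E_t)$.

Let $\theta\in\mathbb R^p$, $p=(m+n)^2-m-n$, collect the free entries of $(\A,\B,\bC,\D)$. Then
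\[
\lambda_t:=\E(\x_t\mid\F_{t-1})=\vc(\A\X_{t-1}+\X_{t-1}\B^\top+\bC\odot\X_{t-1}+\D)=\W_t\theta,
\]
where the $N\times p$ matrix $\W_t$ is a function of $\X_{t-1}$. We set $\bu_t=\x_t-\lambda_t$, $\Lambda_t=\diag(\lambda_t)$ and $\Sigma_t=\Cov(\bu_t\mid\F_{t-1})=\diag(\Phi\x_{t-1})+\Sigma_E$.

\subsection{Regularity Conditions}\label{s:cond}

Fix $K\ge1$ and $\rho\in(0,1)$. The following two conditions are assumed throughout.
\begin{itemize}
\item[\bf(I)] {\bf Stability:} $\max(\|\Phi^h\|_1,\|\Phi^h\|_\infty)\le K\rho^h$ for all $h\ge0$.
\item[\bf(II)] {\bf Innovations:} $d_v\le K$ for all $v$, $\Sigma_E\succeq K^{-1}\I$, and the cells can be divided into at most $K$ classes such that the entries of $\mathbf E_t$ within each class are independent.
\end{itemize}
The classes need not be known. Every fixed model in which $\Phi$ has spectral radius below one and $\Sigma_E$ is positive definite satisfies (I) and (II) for some $K,\rho$, with one class per cell. The setting of \citet{CHG} is therefore included. The results for short series need one more condition.
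\begin{itemize}
\item[\bf(III)] {\bf Short series:} The entries of $\mathbf E_t$ are independent, and $\|\Phi\|_1,\|\Phi\|_\infty\le1$. Each row and column of $\A$ and $\B$ has at most $s$ nonzero entries, where $1\le s<\max(m,n)$. The process is stationary, or $\X_1$ is deterministic with entries at most $K$.
\end{itemize}
The value $s=\max(m,n)-1$ imposes no sparsity. Under (III), the counts $X_{t,v}$ are independent Poisson$(\lambda_{t,v})$ variables given $\F_{t-1}$.

\subsection{Eliminating the Cell-Specific Parameters}\label{s:id}

Let $\gamma=(\A,\B)$ and $\Delta_t=\X_t-\X_{t-1}$. Define
\begin{gather*}
L_t(\gamma)=\A\Delta_t+\Delta_t\B^\top,\qquad S_{t,v}=\ind\{\Delta_{t,v}=0\},\qquad J_{t,v}=X_{t,v}\ind\{\Delta_{t,v}=1\},\\
\psi_{t,v}(\gamma)=S_{t,v}\{X_{t+1,v}-L_{t,v}(\gamma)\}-J_{t,v}.
\end{gather*}
None of these involves $\bC$ or $\D$. The argument $\gamma$ is omitted when it is the true value.

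\begin{proposition}\label{p:psi}
Under {\rm(III)},
\begin{equation}\label{e:psi}
\psi_{t,v}=S_{t,v}u_{t+1,v}+(S_{t,v}\lambda_{t,v}-J_{t,v}),
\end{equation}
and $\psi_{t,v}$ has mean zero given $\F_{t-1}$ and $(X_{t,v'})_{v'\ne v}$.
\end{proposition}

When a count repeats, its next intensity is the current one plus $L_{t,v}$. The unknown current intensity is then cancelled in expectation by the outcome in which the count rises by one.

For inference on row $i$ of $\A$ we also need instruments that make the moment insensitive to errors in $\B$. For $r\ne i$, put
\begin{equation}\label{e:phi}
\varphi_{t,r,j}(\gamma)=\ind\{X_{t-1,ij}=0\}\bigl[S_{t-1,rj}\{X_{t,rj}-L_{t-1,rj}(\gamma)\}-e^{a_{ir}}J_{t-1,rj}\bigr],
\end{equation}
and let $O_{t,j}=\ind\{X_{t-1,ij}=X_{t,ij}=0\}$.

\begin{proposition}\label{p:phi}
Assume {\rm(III)} and write $v'=(r,j)$. For every cell $v\ne(i,j)$,
\begin{align*}
\E(\varphi_{t,r,j}S_{t,ij}\Delta_{t,v}\mid\F_{t-2})
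={}&\ind\{v=v'\}\,\E(O_{t,j}S_{t-1,v'}\lambda_{t,v'}\mid\F_{t-2})\\
&+(\ind\{v=v'\}-\Phi_{vv'})\,e^{a_{ir}}\,\E(O_{t,j}J_{t-1,v'}\mid\F_{t-2}).
\end{align*}
In particular, this is zero when $v=(i,j')$ with $j'\ne j$.
\end{proposition}

\section{Parameter Estimation}

All three estimators use only linear algebra and convex quadratic programming. If a required inverse does not exist, or a variance estimate is not positive, the output may be defined arbitrarily.

\subsection{Backward Weighted Least Squares Estimation}

Let $b=\lfloor T/\ell^2\rfloor$ and $R=\lceil\ell\rceil$. Divide $\{2,\dots,T\}$, in chronological order, into blocks $P_0,\dots,P_R$, one unused block, and blocks $Q_0,\dots,Q_R$. All have length $b$ except $Q_1$, which takes the remaining dates. Thus $|Q_1|/T\to1$.

Given blocks $I_0,\dots,I_R$ and diagonal weights $\Omega_t$, put $\bG_r=\avg_{t\in I_r}\W_t^\top\Omega_t\W_t$. Starting from $\theta_{R+1}=0$, compute
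\begin{equation}\label{e:rec}
\theta_r=\theta_{r+1}+\bG_0^{-1}\avg_{t\in I_r}\W_t^\top\Omega_t(\x_t-\W_t\theta_{r+1}),\qquad r=R,R-1,\dots,1.
\end{equation}

{\bf Step 1: Pilot.} Run \eqref{e:rec} on $P_0,\dots,P_R$ with $\Omega_t=\I$, and call the last iterate $\tilde\theta$.

{\bf Step 2: Weighted run.} Run \eqref{e:rec} on $Q_0,\dots,Q_R$ with $\Omega_t=\diag(\W_t\tilde\theta)^{-1}$, after replacing any nonpositive fitted value by one. The last iterate is the estimator $\hat\theta$. With $\bG_0$ and $\theta_2$ from this run, define
\[
\hat\sigma^2(\h)=\avg_{t\in Q_1}\{\h^\top\bG_0^{-1}\W_t^\top\Omega_t(\x_t-\W_t\theta_2)\}^2 .
\]

\subsection{Penalized Moment Estimation}\label{s:pen}

This estimator uses $\X_1,\dots,\X_\tau$ for some $\tau\ge3$. For a pair $\delta=(\bU,\V)$ of the same shape as $\gamma$, write
\[
|\delta|_*=|\bU|_1/m+|\V|_1/n,\qquad \|\delta\|_*^2=\|\bU\|_F^2/m+\|\V\|_F^2/n .
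\]
Let $\omega=\ell^4/\sqrt{\nu_*}$, and define the loss of cell $v$ by
\[
\mathcal L_v(\gamma)=\avg_{2\le t<\tau}\bigl\{\tfrac12S_{t,v}L_{t,v}(\gamma)^2-(S_{t,v}X_{t+1,v}-J_{t,v})L_{t,v}(\gamma)\bigr\}.
\]
The estimator $\check\gamma=(\check\A,\check\B)$ minimizes $\avg_v\mathcal L_v(\gamma)+\omega|\gamma|_*$ over pairs of nonnegative matrices with zero diagonals and all row and column sums at most one. It does not use $s$.

\subsection{Orthogonal Moment Estimation}

Let $T\ge6$ and $\tau=\lfloor T/2\rfloor$. The upper bound $s$ is now taken as given, and the supports remain unknown.

{\bf Step 1: Pilot.} Compute $\check\gamma$ and keep the $s$ largest entries in each row of $\check\B$. With $\B$ fixed at the result, minimize $\avg_j\mathcal L_{ij}+\omega\sum_r a_{ir}$ over the $i$th row of $\A$, subject to $a_{ir}\ge0$, $a_{ii}=0$ and $\sum_ra_{ir}\le1$. Do this for every $i$. In the resulting matrix, keep only the entries that are among the $s$ largest in both their row and their column, breaking ties by a fixed rule. This gives $\tilde\A$. Obtain $\tilde\B$ symmetrically, and put $\tilde\gamma=(\tilde\A,\tilde\B)$.

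{\bf Step 2: Correction.} To estimate $a_{ik}$, let $\avg$ run over the $\nu=n(T-\tau-2)$ pairs $(t,j)$ with $\tau+2\le t\le T-1$ and $1\le j\le n$. Write $\tilde\varphi=\varphi(\tilde\gamma)$ and $\tilde\psi=\psi(\tilde\gamma)$. For $r,r'\ne i$ with $r'\neq r$, set
\begin{gather*}
g_r=\avg\tilde\varphi_{t,r,j}\tilde\psi_{t,ij},\qquad
\hat M_{rr}=\avg\tilde\varphi_{t,r,j}S_{t,ij}\Delta_{t,rj},\\
\hat M_{rr'}=-\tilde a_{r'r}\,e^{\tilde a_{ir}}\avg O_{t,j}J_{t-1,rj}.
\end{gather*}
The estimator and its variance estimate are
\[
\hat a_{ik}=\tilde a_{ik}+(\hat\M^{-1}\mathbf g)_k,\qquad
\hat\sigma_{ik}^2=\avg(\hat\xi_{t,j}^2+2\hat\xi_{t,j}\hat\xi_{t-1,j}),
\]
where $\hat\xi_{t,j}=\sum_{r\ne i}(\hat\M^{-1})_{kr}\tilde\varphi_{t,r,j}\tilde\psi_{t,ij}$ for $t\ge\tau+2$, and $\hat\xi_{\tau+1,j}=0$. Entries of $\B$ are estimated by transposing the data.

\section{Theory}

We begin with long series. For the stationary process, define
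\[
\cI=\E(\W_t^\top\Lambda_t^{-1}\W_t),\qquad
\cV=\cI^{-1}\,\E(\W_t^\top\Lambda_t^{-1}\Sigma_t\Lambda_t^{-1}\W_t)\,\cI^{-1}.
\]
When the entries of $\mathbf E_t$ are independent, $\Sigma_t=\Lambda_t$. In that case $\cI$ is the Fisher information of one transition and $\cV=\cI^{-1}$.

\begin{theorem}\label{t:long}
Let the process be stationary and satisfy {\rm(I)} and {\rm(II)}. Suppose that
\[
\Bigl(\frac mn+\frac nm\Bigr)\log^9(mnT)=o(T).
\]
Then, for every deterministic sequence of nonzero vectors $\h\in\mathbb R^p$,
\[
\frac{\sqrt T\,\h^\top(\hat\theta-\theta)}{\hat\sigma(\h)}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\hat\sigma^2(\h)}{\h^\top\cV\h}\xrightarrow{p}1 .
\]
For a single entry of $\A$, $\B$, $\bC$ or $\D$, the variance $\h^\top\cV\h$ is of order $1/n$, $1/m$, $1$ or $\kappa$, respectively.
\end{theorem}

For comparison, in a fixed model the conditional least squares estimator has limiting covariance
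\[
\cV_{\rm LS}=\Gamma^{-1}\E(\W_t^\top\Sigma_t\W_t)\Gamma^{-1},\qquad\Gamma=\E(\W_t^\top\W_t),
\]
by the ergodic theorem and the martingale central limit theorem. The formula printed in Theorem 4.3 of \citet{CHG} uses $\E\Sigma_t$ in the middle factor. The conditional covariance is needed there, because $\Sigma_t$ and $\W_t$ both depend on $\X_{t-1}$.

\begin{corollary}\label{c:fixed}
In a fixed stationary model, $\sqrt T(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\cV)$. If the entries of $\mathbf E_t$ are independent, then $\cV\preceq\cV_{\rm LS}$, and the two matrices differ unless $\Phi=0$.
\end{corollary}

The next two theorems allow $T$ to remain bounded.

\begin{theorem}\label{t:three}
Let $T\ge3$, compute $\check\gamma$ with $\tau=T$, and put $r_*=\min(s/\nu_*,\nu_*^{-1/2})$. Then
\[
c\,r_*\le\inf_{\hat\gamma}\sup\E\|\hat\gamma-\gamma\|_*^2\le\sup\E\|\check\gamma-\gamma\|_*^2\le C\ell^8r_*,
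\]
where the infimum is over all estimators and the suprema are over the models satisfying {\rm(I)--(III)}. For $T=2$ the minimax risk is at least $c$, whatever $m$ and $n$ are.
\end{theorem}

\begin{theorem}\label{t:six}
Assume {\rm(I)--(III)}. Let $T\ge6$, bounded or not, and suppose that
\begin{equation}\label{e:sparse}
s^4\log^{12}(mnT)\sqrt{nT}=o\bigl(\min(m,n)\,T\bigr).
\end{equation}
Then, for every deterministic sequence of indices $i\ne k$,
\[
\frac{\sqrt\nu\,(\hat a_{ik}-a_{ik})}{\hat\sigma_{ik}}\xrightarrow{d}\mathcal N(0,1).
\]
Here $nT/6\le\nu\le nT$, and $\hat\sigma_{ik}^2-\sigma_{ik}^2\xrightarrow{p}0$ for deterministic numbers $\sigma_{ik}^2\asymp1$. The same holds for $\B$ with $m$ and $n$ exchanged.
\end{theorem}

The rate $(nT)^{-1/2}$ cannot be improved, by the Kullback--Leibler bound in the proof of Theorem \ref{t:three}. No lower bound on the nonzero coefficients is assumed, and $a_{ik}=0$ is allowed. The theorem therefore gives tests for the presence of a spillover.

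\begin{example}
Let $m=n\to\infty$. With dense $\A$ and $\B$, Theorem \ref{t:long} gives confidence intervals for all linear combinations of the $4n^2-2n$ parameters once $T/\log^9n\to\infty$. Under {\rm(III)}, three observations give $\E\|\check\gamma-\gamma\|_*^2\to0$ without sparsity. Six observations give confidence intervals of length of order $n^{-1/2}$ for the entries of $\A$ and $\B$ when $s=o(n^{1/8}/\log^3n)$.
\end{example}

\section{Conclusion}

Normal inference in the Add-MINAR model needs neither fixed dimensions nor a long series. All parameters can be treated once the counts outnumber them by a logarithmic factor. The row and column effects can be estimated from three observations, and when sparse they can be tested from six.

The results are theoretical, and we have not optimized the powers of $\ell$ and $s$. We do not prove that the growth condition in Theorem \ref{t:long} is necessary, or that six is the least number of observations that allows asymptotic normality. The short-series results rely on the conditional Poisson law, and they attain optimal rates with no claim of optimal constants.

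\appendix
\section{Appendix: Proofs}

Besides elementary inequalities, we use the following standard results.
\begin{itemize}
\item \emph{Matrix Bernstein inequality} \citep{Tropp}. The mean of $k$ independent copies of a $p\times p$ matrix $0\preceq\mathbf H\preceq a\I$ is within $C\{(a\|\E\mathbf H\|x/k)^{1/2}+ax/k\}$ of $\E\mathbf H$ in spectral norm, with probability at least $1-2pe^{-x}$.
\item \emph{Berbee's coupling and Davydov's inequality} \citep{Rio}. In a stationary $\beta$-mixing sequence, $k$ terms spaced $q$ apart can be coupled to independent copies, with failure probability at most $k\beta(q)$. Functions $f,g$ of segments at distance $h$ satisfy $|\Cov(f,g)|\le C\beta(h)^{1/2}\|f\|_{L^4}\|g\|_{L^4}$.
\item \emph{Martingale limits} \citep{HH}. For a martingale difference array, $\sum D_k^2\xrightarrow{p}1$ and $\sum\E D_k^4\to0$ imply $\sum D_k\xrightarrow{d}\mathcal N(0,1)$. If the sum of the conditional variances is $o_p(1)$, then so are $\sum D_k$ and $\sum D_k^2$, by stopping.
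\item \emph{Assouad's lemma} \citep{Tsy}. If laws are indexed by $\{0,1\}^k$ and neighbours have Kullback--Leibler divergence at most $1/2$, the minimax Hamming risk is at least $k/4$.
\end{itemize}
``With high probability'' means with probability at least $1-Ce^{-10\ell}$. Note that (I) gives $\|\Phi^h\|\le K\rho^h$, and (II) gives $\lambda_{t,v}\ge d_v\ge1/K$.

\subsection{Proofs of Propositions \ref{p:psi} and \ref{p:phi}}

We have $\lambda_{t+1,v}-\lambda_{t,v}=L_{t,v}+c_v\Delta_{t,v}$, and the last term vanishes when $S_{t,v}=1$. This proves \eqref{e:psi}. The first term of \eqref{e:psi} has mean zero given $\F_t$. The second has mean zero given $\F_{t-1}$ and the other cells, because the Poisson$(\lambda)$ probabilities $\pi$ satisfy
\begin{equation}\label{e:stein}
\lambda\pi(x)=(x+1)\pi(x+1).
\end{equation}
This proves Proposition \ref{p:psi}.

For Proposition \ref{p:phi}, write $a=a_{ir}$. As in \eqref{e:psi}, the bracket in \eqref{e:phi} equals $S_{t-1,v'}u_{t,v'}+S_{t-1,v'}\lambda_{t-1,v'}-e^aJ_{t-1,v'}$. By conditional independence, $\E(\varphi_{t,r,j}S_{t,ij}\Delta_{t,v}\mid\F_{t-1})$ equals $\ind\{X_{t-1,ij}=0\}e^{-\lambda_{t,ij}}$ times
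\[
\ind\{v=v'\}S_{t-1,v'}\lambda_{t,v'}+(S_{t-1,v'}\lambda_{t-1,v'}-e^aJ_{t-1,v'})(\lambda_{t,v}-X_{t-1,v}).
\]
The first summand gives the first term of the proposition. In the second, integrate over $X_{t-1,v'}$, given $\F_{t-2}$ and the other cells at date $t-1$. Only the values $x=X_{t-2,v'}$ and $x+1$ contribute. Passing from $x$ to $x+1$ multiplies $e^{-\lambda_{t,ij}}$ by $e^{-a}$. By \eqref{e:stein}, the two values of $\lambda_{t,v}-X_{t-1,v}$ thus receive opposite weights. The value at $x$ minus the value at $x+1$ is $\ind\{v=v'\}-\Phi_{vv'}$, which gives the second term. Finally, $\Phi_{vv'}=0$ when $v$ and $v'$ share neither a row nor a column. \qed

\subsection{Auxiliary Lemmas}

By (II), $\bu_t$ is a sum of at most $K+1$ \emph{pieces}: the centred offspring counts, and the centred innovations of each class. Given the past, including past innovations, each piece has independent centred Poisson entries. The underlying counts are at most $X_{t,v}$ and their means are at most $\lambda_{t,v}$.

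\begin{lemma}\label{l:basic}
Suppose that the process is stationary, or starts as in {\rm(III)}.
\begin{itemize}
\item[\rm(a)] $\E e^{cX_{t,v}}+\E e^{c\lambda_{t,v}}\le C$.
\item[\rm(b)] For predictable $\z_t$ and $2\le r\le16$, $\|\sum_t\z_t^\top\bu_t\|_{L^r}^2\le C\sum_{t,v}\|z_{t,v}\|_{L^{2r}}^2$.
\item[\rm(c)] The stationary process satisfies $\beta(h)\le CN\rho^h$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\w\ge0$ with $|\w|_1\le1$, H\"older's inequality for the innovations gives
\[
\E(e^{\w^\top\x_t}\mid\F_{t-1})\le\exp\{2K|\w|_1+(e^{\w}-1)^\top\Phi\x_{t-1}\},
\]
where $e^\w$ is entrywise. Choose $\epsilon\in(0,1]$ with $(1+\epsilon)\rho<1$. Let $|\w_0|_1\le\epsilon/K$ and $\w_{h+1}=\Phi^\top(e^{\w_h}-1)$. Since $e^w-1\le(1+\epsilon)w$ on $[0,\epsilon]$, induction gives $\w_h\le(1+\epsilon)^h(\Phi^\top)^h\w_0$ and $|\w_h|_1\le\epsilon\{(1+\epsilon)\rho\}^h$. Iterating the display gives $\E e^{\w_0^\top\x_t}\le C$ from a bounded start. The stationary law is the increasing limit of the laws started from zero, so it obeys the same bound. Take $\w_0$ proportional to a coordinate vector or to a row of $\Phi$.

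(b) For each piece, reveal its entries one at a time, and apply the inequalities of Burkholder, Minkowski and Cauchy--Schwarz together with (a).

(c) Unless a descendant of $\X_0$ is alive at date $h$, the counts from that date on are those generated by the innovations after date $0$. The latter counts are independent of $\F_0$. The expected number of such descendants is $|\Phi^h\E\x_0|_1\le CN\rho^h$.
\end{proof}

Choose integers $q,H\asymp\ell$ with sufficiently large constants, so that in particular $\beta(q)\le e^{-100\ell}$. Let $\cG$ be the event that all $X_{t,v}$ and $\lambda_{t,v}$ with $1-q\le t\le T$ are at most $H/4$. For a deterministic start, only the variables that are defined are included. Lemma \ref{l:basic}(a) gives $\Pp(\cG^c)\le e^{-100\ell}$.

\begin{lemma}\label{l:azuma}
Let $x\ge1$ and $\sigma>0$ be constants.
\begin{itemize}
\item[\rm(a)] Let $Y_k$, $k\le N(T+q)$, be adapted and conditionally Poisson$(\mu_k)$. Let $f_k$ be predictable functions with predictable Lipschitz constants $w_k$. Outside an event of probability $2e^{-x^2}$,
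\[
\Bigl|\sum_k\{f_k(Y_k)-\E_{k-1}f_k(Y_k)\}\Bigr|\le C\ell\sigma x
\]
whenever $\sum w_k^2\le\sigma^2$ and all $Y_k,\mu_k\le H/4$.
\item[\rm(b)] For predictable $\z_t$, $1-q<t\le T$,
\[
\Pp\Bigl(\Bigl|\sum_t\z_t^\top\bu_t\Bigr|>C\ell\sigma x,\ \sum_t\|\z_t\|^2\le\sigma^2,\ \cG\Bigr)\le Ce^{-x^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The variable $f_k(\min(Y_k,H))$ has conditional range at most $w_kH$. Hoeffding's exponential supermartingale therefore proves (a) for the truncated variables. If $\mu_k\le H/4$, then $\E_{k-1}(Y_k-H)^+\le e^{(e-1)\mu_k-H}\le e^{-H/2}$. On the stated event, truncation thus changes the sum by at most $e^{-H/2}\sum w_k\le\sigma$. For (b), apply (a) to each piece.
\end{proof}

Consider a bounded list of $N\times N$ matrices $\Psi$, including $\I$, with $\|\Psi\|_1,\|\Psi\|_\infty\le C$. Call each $(\Psi\x_t)_v$, $1\le t\le T$, a \emph{variable}. A \emph{local sum of degree $r\le4$} is a sum $F$ of $k\le NT$ terms with two properties. Each term is a polynomial of degree at most $r$ in boundedly many variables, whose coefficients are bounded functions of boundedly many counts. Each variable, counts included, appears in boundedly many terms.

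\begin{lemma}\label{l:local}
Under {\rm(III)}, such a sum satisfies, for all $x\ge1$,
\[
\Pp(|F-\E F|>C\ell^{r+1}\sqrt k\,x,\ \cG)\le2e^{-x^2}.
\]
If the matrices and coefficient functions are $\F_\tau$-measurable, the same holds for $F-\E(F\mid\F_\tau)$, with $\cG$ replaced by a subevent of high probability that does not depend on $F$.
\end{lemma}

\begin{proof}
Let $F^\circ$ be $F$ evaluated at the counts truncated at $H$. Then $F^\circ=F$ on $\cG$, and
\[
|F-F^\circ|\le Y:=Ce^\ell\bigl(1+\max_{1\le t\le T,\,v}X_{t,v}\bigr)^4\ind_{\cG^c}.
\]
By Lemma \ref{l:basic}(a) and Cauchy--Schwarz, $\E Y\le Ce^{-40\ell}$. Hence $\E(Y\mid\F_\tau)\le1$ with high probability, and it suffices to treat $F^\circ$.

Since counts are integers, each truncated term is $C\ell^r$-Lipschitz in each of its variables. The matrix of absolute values of any $\Psi$ has spectral norm at most $C$. So $F^\circ$ is $w_{t,v}$-Lipschitz in $X_{t,v}$, for weights with $\|\w\|\le C\ell^r\sqrt k$ that vanish outside $1\le t\le T$.

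Reveal the counts one at a time, in order of date. Raising $X_{t,v}$ by one leaves the other cells at that date unchanged in law. It adds an independent family whose mean at date $t+h$ is column $v$ of $\Phi^h$. The conditional expectation of $F^\circ$ is therefore $\bar w_{t,v}$-Lipschitz in the count just revealed, where
\[
\bar\w_t=\sum_{h\ge0}(\Phi^\top)^h\w_{t+h},\qquad\|\bar\w\|\le C\|\w\|.
\]
Apply Lemma \ref{l:azuma}(a) to this Doob martingale. Start it at date $1$ for a deterministic start, at date $\tau$ for the conditional statement, and at date $1-q$ otherwise. In the last case the same coupling gives $|\E(F^\circ\mid\F_{1-q})-\E F^\circ|\le C\rho^q\sqrt NH\|\w\|\le\|\w\|$ on $\cG$.
\end{proof}

\subsection{Proof of Theorem \ref{t:long}}

Put $\varepsilon=(\kappa\ell^7/T)^{1/2}$, so that $\varepsilon\ell\to0$.

\emph{Step 1: Normalization.} Let $\mu=\E\X_t$. The recursion \eqref{e:rec} and the two limit statements are equivariant under invertible linear changes of parameter. We may therefore take as parameter
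\[
(\sqrt n\,\A,\ \sqrt m\,\B,\ \bC,\ \D+\A\mu+\mu\B^\top+\bC\odot\mu),
\]
keep the same symbols, and assume $\|\h\|=1$. The last component equals $\mu$, so $\|\theta\|\le C\sqrt N$. With $\Y=\X_{t-1}-\mu$ and $\z=(\z_A,\z_B,\z_C,\z_D)$,
\begin{equation}\label{e:W}
\W_t\z=\vc(n^{-1/2}\z_A\Y+m^{-1/2}\Y\z_B^\top+\z_C\odot\Y+\z_D).
\end{equation}
Write $(\W_t\z)_v=\w_v^\top\vc\Y+z_{D,v}$ and $\varsigma_v^2=\|\w_v\|^2+z_{D,v}^2$. The diagonals of $\z_A$ and $\z_B$ vanish, so $\sum_v\varsigma_v^2=\|\z\|^2$.

We have $\Cov(\x_t)\succeq\Sigma_E\succeq K^{-1}\I$ and $\x_t-\E\x_t=\sum_{h\ge0}\Phi^h\bu_{t-h}$. With Lemma \ref{l:basic}(b), these give $\|(\W_t\z)_v\|_{L^r}\asymp\varsigma_v$ for $2\le r\le16$. H\"older's inequality extends this to $r=1$. By Cauchy--Schwarz,
\[
\E\{(\W_t\z)_v^2/\lambda_{t,v}\}\ge\{\E|(\W_t\z)_v|\}^2/\E\lambda_{t,v}\ge c\varsigma_v^2 .
\]
Hence $\Gamma\asymp\I$ and $\cI\asymp\I$. Condition (II) gives $K^{-2}\diag(\vc\D)\preceq\Sigma_E\preceq K\diag(\vc\D)$. Thus $\Sigma_t\asymp\Lambda_t$ and $\cV\asymp\I$. The stated variance orders follow on undoing the normalization, because $\mu_v\asymp1$.

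\emph{Step 2: Gram matrices.} Write $\x_t-\E\x_t=\sum_{h<q}\Phi^h\bu_{t-h}+\Phi^q(\x_{t-q}-\E\x_t)$. The last term has norm at most one on $\cG$. Apply Lemma \ref{l:azuma}(b), with $x^2=C(m+n+\ell)$, to the bilinear forms of $\Y$ on $1/4$-nets of the two unit spheres. There are at most $9^{m+n}$ such forms. This gives $\|\Y\|\le C\ell(m+n+\ell)^{1/2}$, and so $\|\W_t\|^2\le C\kappa\ell^3$ by \eqref{e:W}, outside probability $Ce^{-100\ell}$.

Set $\W_t^\top\W_t$ and $\W_t^\top\Lambda_t^{-1}\W_t$ to zero when this bound fails. Since $\E\|\W_t\|_F^4\le Cp^2$, their means change by $o(\varepsilon)$. Split each block into residue classes modulo $q$, and apply Berbee's coupling and the matrix Bernstein inequality with $x=C\ell$. The deviation is at most $C(\kappa\ell^4q/b)^{1/2}\le C\varepsilon$. With high probability, on every block,
\begin{equation}\label{e:gram}
\|\avg\W_t^\top\W_t-\Gamma\|+\|\avg\W_t^\top\Lambda_t^{-1}\W_t-\cI\|\le C\varepsilon .
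\end{equation}

\emph{Step 3: The recursion.} In either run let $\Xi_r=\I-\bG_0^{-1}\bG_r$ and $\zeta_r=\avg_{t\in I_r}\W_t^\top\Omega_t\bu_t$. Then $\theta_r-\theta=\Xi_r(\theta_{r+1}-\theta)+\bG_0^{-1}\zeta_r$. For $k\in\{1,2\}$ and a unit vector $\z$ known before block $I_k$ starts,
\begin{equation}\label{e:exp}
\z^\top(\theta_k-\theta)=\sum_{r=k}^R\y_r^\top\zeta_r-\z^\top\Xi_k\cdots\Xi_R\theta,\qquad
\y_r^\top=\z^\top\Xi_k\cdots\Xi_{r-1}\bG_0^{-1}.
\end{equation}
Because the blocks were processed backward, $\y_r$ is known before $I_r$ starts. The sum is therefore a martingale transform of $(\bu_t)$.

Consider the part of $\cG$ on which $\|\bG_0^{-1}\|,\|\bG_r\|,\|\Omega_t\|\le C$ and $\|\Xi_r\|\le C\varepsilon$ throughout the run. There $\|\y_r\|\le C(C\varepsilon)^{r-k}$, and the last term of \eqref{e:exp} is at most $C(C\varepsilon)^{R-1}\sqrt N=o(1/T)$. The squared coefficients of the transform sum to at most $C\sum_r\y_r^\top\bG_r\y_r/b\le C/b$. By Lemma \ref{l:azuma}(b), on this event and outside probability $Ce^{-10\ell}$,
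\begin{equation}\label{e:dir}
|\z^\top(\theta_k-\theta)|\le C\ell^{3/2}b^{-1/2}.
\end{equation}

\emph{Step 4: The weights.} By \eqref{e:gram}, the pilot satisfies \eqref{e:dir} with high probability for each fixed unit vector $\z$. Let $t$ belong to the second run. Because of the unused block, the joint law of $(\tilde\theta,\W_t)$ is within $\beta(q)$ in total variation of the product of its marginals. On $\cG$, each row of $\W_t$ has norm at most $C\ell\sqrt\kappa$. A union bound over at most $e^\ell$ pairs $(t,v)$ gives
\[
\max_t|\W_t\tilde\theta-\lambda_t|_\infty\le C\ell^{5/2}(\kappa/b)^{1/2}\le C\varepsilon
\]
with probability tending to one. Then $(1-C\varepsilon)\Lambda_t^{-1}\preceq\Omega_t\preceq(1+C\varepsilon)\Lambda_t^{-1}$. By \eqref{e:gram}, $\|\bG_r-\cI\|\le C\varepsilon$ in the second run, so Step 3 applies to it too.

\emph{Step 5: Normality.} Use \eqref{e:exp} for the second run with $k=1$ and $\z=\h$. Then $\|\y_1-\cI^{-1}\h\|\le C\varepsilon$. Define
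\[
z_t=\h^\top\cI^{-1}\W_t^\top\Lambda_t^{-1}\bu_t,\qquad z_t'=\y_1^\top\W_t^\top\Omega_t\bu_t .
\]
Since $\Sigma_t\preceq C\Lambda_t$, the following bounds hold with probability tending to one. The conditional variances of $z_t'-z_t$ average at most $C\varepsilon^2$ over $Q_1$. Those of the terms with $r\ge2$ in \eqref{e:exp} sum to at most $C\varepsilon^2/b=o(1/T)$. Therefore
\begin{equation}\label{e:lin}
\h^\top(\hat\theta-\theta)=\avg_{Q_1}z_t+o_p(T^{-1/2}),\qquad\avg_{Q_1}(z'_t-z_t)^2=o_p(1).
\end{equation}
The $z_t$ are stationary martingale differences with variance $\h^\top\cV\h\asymp1$. Lemma \ref{l:basic}(b) and Step 1 give $\|z_t\|_{L^8}\le C$. By Davydov's inequality, the variance of $\avg_{Q_1}z_t^2$ is at most $CT^{-1}\sum_{h\ge0}\min(1,N\rho^h)^{1/2}\le C\ell/T$. The martingale central limit theorem now gives $\sqrt T\h^\top(\hat\theta-\theta)/(\h^\top\cV\h)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

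\emph{Step 6: The variance estimate.} The quantity squared in $\hat\sigma^2(\h)$ is $z'_t-\mathbf f_t^\top(\theta_2-\theta)$, where $\mathbf f_t=\W_t^\top\Omega_t\W_t\y_1$. For $t\in Q_1$, this vector is known before $Q_2$ starts. Apply \eqref{e:dir} with $k=2$ and a union bound over $t$. With probability tending to one,
\[
\avg_{Q_1}\{\mathbf f_t^\top(\theta_2-\theta)\}^2\le\frac{C\ell^3}b\avg_{Q_1}\|\mathbf f_t\|^2\le\frac{C\kappa\ell^6}b\,\y_1^\top\bG_1\y_1\le\frac{C\kappa\ell^8}T .
\]
With \eqref{e:lin}, this shows that $\hat\sigma^2(\h)=\h^\top\cV\h+o_p(1)$. \qed

\subsection{Proof of Corollary \ref{c:fixed}}

The limit follows from the Cram\'er--Wold device. Under independence, expanding the product shows that $\cV_{\rm LS}-\cI^{-1}=\E(\mathbf Z^\top\Lambda_t\mathbf Z)$, where $\mathbf Z=\W_t\Gamma^{-1}-\Lambda_t^{-1}\W_t\cI^{-1}$. If this vanishes, then $\Lambda_t^{-1}\W_t=\W_t\Gamma^{-1}\cI$ almost surely. The column belonging to $d_v$ then shows that $1/\lambda_{t,v}$ is affine in $\x_{t-1}$. The support of $\x_{t-1}$ is all of $\mathbb N_0^N$, so row $v$ of $\Phi$ must vanish, for every $v$. \qed

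\subsection{Proof of Theorem \ref{t:three}}

For the upper bound we use only $\tau-2\ge T/7$, which also holds for the pilot in Theorem \ref{t:six}. We may assume that $\ell$ is large, since otherwise the loss is bounded and $r_*\ge c$. For $\delta=(\bU,\V)$ with zero diagonals, average over all cells and $2\le t<\tau$ to define
\[
\hat Q(\delta)=\avg S_{t,v}L_{t,v}(\delta)^2,\qquad Q(\delta)=\E\hat Q(\delta),\qquad \hat Z(\delta)=\avg\psi_{t,v}L_{t,v}(\delta).
\]
Then $\avg_v\{\mathcal L_v(\gamma+\delta)-\mathcal L_v(\gamma)\}=\hat Q(\delta)/2-\hat Z(\delta)$. The quantity $L_{t,v}(\delta)$ does not involve $X_{t,v}$, so Proposition \ref{p:psi} gives $\E\hat Z(\delta)=0$.

\emph{Step 1: Curvature.} Given $\F_{t-1}$, the variables $S_{t,ij}$ and $L_{t,ij}(\delta)$ are independent. The latter has conditional variance at least $K^{-1}(\|\bU_{i\cdot}\|^2+\|\V_{j\cdot}\|^2)$. Also $\Pp(S_{t,v}=1)\ge c$, because $\lambda_{t,v}\ge1/K$ and $X_{t-1,v}+\lambda_{t,v}\le C$ with probability at least $1/2$. Hence $Q(\delta)\ge c\|\delta\|_*^2$.

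\emph{Step 2: Uniform deviations.} We claim that, with high probability,
\begin{equation}\label{e:dev}
|\hat Q(\delta)-Q(\delta)|+|\hat Z(\delta)|\le C\ell^{7/2}\nu_*^{-1/2}|\delta|_*
\end{equation}
for all $\delta$ whose absolute row and column sums are at most $2$.

For fixed $i,r,r'$, the sums $\sum_{t,j}\psi_{t,ij}\Delta_{t,rj}$ and $\sum_{t,j}S_{t,ij}\Delta_{t,rj}\Delta_{t,r'j}$ are local of degree two. By Lemma \ref{l:local}, with high probability all of them are within $C\ell^{7/2}\sqrt{nT}$ of their means. Since $\sum_i|\bU_{i\cdot}|_1^2\le2|\bU|_1$, this handles the terms that involve only $\bU$. The terms that involve only $\V$ are symmetric.

It remains to bound the centred version of the bilinear form
\[
F(\bU,\V)=\sum_{t,i,j}S_{t,ij}(\bU\Delta_t)_{ij}(\Delta_t\V^\top)_{ij}.
\]
Call a matrix a \emph{signed matching} if its entries lie in $\{0,\pm1\}$ and each row and column has at most one nonzero entry. For signed matchings with at most $k$ and $k'$ nonzero entries, $F$ is local of degree two with at most $Tkk'$ terms. There are at most $e^{C(k+k')\ell}$ such pairs. Take $x^2=C(k+k')\ell$ in Lemma \ref{l:local}. With high probability, for all $k,k'\ge1$ and all such pairs,
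\[
|F-\E F|\le C\ell^{7/2}\{Tkk'(k+k')\}^{1/2}\le C\ell^{7/2}\sqrt T\,(k\sqrt{k'}+k'\sqrt k).
\]
For general $\bU\ne0$, put $\alpha=\min(2,|\bU|_1)$ and $k=\lceil|\bU|_1/\alpha\rceil$. Then $k\le m$ and $\alpha k\le2|\bU|_1$. The nonnegative matrices with row and column sums at most one and total at most $k$ form a polytope with integer vertices, by integrality of network flows. Restoring signs, $\bU/\alpha$ is a convex combination of signed matchings with at most $k$ nonzero entries. Decompose $\V$ in the same way. By bilinearity,
\[
|F(\bU,\V)-\E F(\bU,\V)|\le C\ell^{7/2}\sqrt T\,(\sqrt n\,|\bU|_1+\sqrt m\,|\V|_1).
\]
Dividing by $mn(\tau-2)$ proves \eqref{e:dev}.

\emph{Step 3: Upper bound.} For large $\ell$, the right side of \eqref{e:dev} is at most $\omega|\delta|_*$. The true $\gamma$ is feasible. For $\delta=\check\gamma-\gamma$, optimality and Steps 1 and 2 give
\[
c\|\delta\|_*^2\le\omega(|\delta|_*+|\gamma|_*-|\gamma+\delta|_*)\le2\omega\min(2,\sqrt{2s}\,\|\delta\|_*).
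\]
The second inequality uses $|x|+|y|-|x+y|\le2\min(|x|,|y|)$. With high probability, therefore,
\begin{equation}\label{e:frob}
\|\check\gamma-\gamma\|_*^2\le C\min(\omega,s\omega^2)\le C\ell^8r_* .
\end{equation}
The loss is bounded, so the bound also holds in expectation.

\emph{Step 4: Lower bounds.} By symmetry assume $n\le m$. Take $\X_1=0$, $\B=0$, $\bC=0$ and all $d_v=1$. Put $s'=\min(s,\lfloor\sqrt{nT}\rfloor)$ and $a=c_0(nT)^{-1/2}$, with $c_0\le\rho$. Let the entries $a_{i,i+r}$, $1\le r\le s'$, range over $\{0,a\}$, with indices modulo $m$, and let all other entries be zero. These models satisfy (I)--(III).

The divergence between Poisson laws with means $\lambda,\lambda'\ge1$ is at most $(\lambda-\lambda')^2$. By the chain rule, two models that differ only in $a_{ik}$ have divergence at most $a^2\sum_{t,j}\E X_{t,kj}^2\le Cc_0^2$. For small $c_0$, Assouad's lemma bounds the risk below by $cs'a^2\ge cr_*$.

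If $T=2$ and $\X_1=0$, the law of the data does not depend on $\A$. Comparing $\A=0$ with $\rho$ times a cyclic permutation matrix gives risk at least $\rho^2/4$. \qed

\subsection{Proof of Theorem \ref{t:six}}

Put $\eta=\ell s^2\omega$. Condition \eqref{e:sparse} says that $\ell^2\eta^2\sqrt\nu\to0$. It implies $\ell\to\infty$, $\ell^{12}/\sqrt\nu\to0$ and $\ell^7\eta\to0$. Also $\ell^{7/2}/\sqrt\nu\le C\eta$. All bounds on random quantities below hold with probability tending to one, uniformly in the row indices.

\emph{Step 1: The pilot.} Let $\V$ be the error of $\check\B$ after only the $s$ largest entries of each row are kept. This operation at most doubles the Euclidean error of a row, and each row of $\V$ has at most $2s$ nonzero entries. By \eqref{e:frob}, on $\cG$ and for every row $i$,
\[
\avg_{2\le t<\tau,\,j}L_{t,ij}(0,\V)^2\le C\ell^2\avg_j|\V_{j\cdot}|_1^2\le C\ell^2s^2\omega^2 .
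\]
Let $\bU$ contain the error of the refitted $i$th row and zeros elsewhere. Compare the refitting objective with its value at the true row, and use $xy\ge-x^2/4-y^2$ for the cross term. This gives
\[
\tfrac14m\hat Q(\bU,0)-m\hat Z(\bU,0)\le\omega(|\A_{i\cdot}|_1-|\A_{i\cdot}+\bU_{i\cdot}|_1)+C\ell^2s^2\omega^2 .
\]
By \eqref{e:dev} and the curvature bound, $c\|\bU\|_F^2\le2\omega\sqrt s\|\bU\|_F+C\ell^2s^2\omega^2$. Hence every refitted entry has error at most $e_0=C\ell s\omega$.

Suppose that an entry is discarded in the final trimming. Then $s$ other entries of its row or column are at least as large. One of these $s+1$ entries has true value zero. So the discarded entry is at most $e_0$, and its true value is at most $2e_0$. The same arguments apply to $\tilde\B$. From now on let $\delta=(\bU,\V)=\gamma-\tilde\gamma$. We have shown that
\begin{equation}\label{e:pilot}
\|\bU\|_1+\|\bU\|_\infty+\|\V\|_1+\|\V\|_\infty\le Cse_0\le C\eta .
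\end{equation}
This event belongs to $\F_\tau$.

\emph{Step 2: The Jacobian.} For $r,r'\ne i$, let $M_{rr'}=\E\avg\varphi_{t,r,j}S_{t,ij}\Delta_{t,r'j}$, and put $\alpha_r=\E\avg O_{t,j}S_{t-1,rj}\lambda_{t,rj}$. Proposition \ref{p:phi} gives
\begin{align*}
M_{rr}&=\alpha_r+e^{a_{ir}}\E\avg(1-c_{rj})O_{t,j}J_{t-1,rj},\\
M_{rr'}&=-a_{r'r}\,e^{a_{ir}}\E\avg O_{t,j}J_{t-1,rj}\qquad(r'\ne r).
\end{align*}
As in the curvature bound, the event $\{X_{t-1,ij}=0,\ S_{t-1,rj}=1\}$ has probability at least $c$. At least half of this probability remains if we also require $\lambda_{t,ij}\le C$, with $C$ large. Hence $\alpha_r\ge c$.

Since $\|\Phi\|_1\le1$, we have $c_{rj}+\sum_{r'}a_{r'r}\le1$, and so $M_{rr}-\sum_{r'\ne r}|M_{rr'}|\ge\alpha_r\ge c$. This diagonal dominance gives $\|\M^{-1}\|_\infty\le C$. Also $\|\M\|_\infty\le C$. The off-diagonal entries are nonpositive, so the Neumann series gives $(\M^{-1})_{kk}\ge1/M_{kk}$. The $k$th row $\y^\top$ of $\M^{-1}$ therefore satisfies
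\begin{equation}\label{e:y}
|\y|_1\le C,\qquad y_k\ge c .
\end{equation}
On $\cG$, \eqref{e:pilot} gives $|\tilde\varphi-\varphi|+|\tilde\psi-\psi|\le C\ell\eta$. By Lemma \ref{l:local}, the averages in $\hat\M$, evaluated at $\gamma$, are within $C\ell^{7/2}/\sqrt\nu$ of their means. Using the column sums in \eqref{e:pilot} for the off-diagonal entries, we get $\|\hat\M-\M\|_\infty\le C\ell^2\eta$. Consequently,
\begin{equation}\label{e:Minv}
\|\hat\M^{-1}-\M^{-1}\|_\infty\le C\ell^2\eta .
\end{equation}

\emph{Step 3: Linearization.} Since $\tilde\psi_{t,ij}=\psi_{t,ij}+S_{t,ij}L_{t,ij}(\delta)$, we have, with indices suppressed,
\begin{align*}
g_r={}&\avg\varphi\psi+\avg\varphi SL(\bU,0)+\avg\varphi SL(0,\V)\\
&+\avg(\tilde\varphi-\varphi)\psi+\avg(\tilde\varphi-\varphi)SL(\delta).
\end{align*}
Call the first term $\zeta_r$. It has mean zero by Proposition \ref{p:psi}, so $|\zeta_r|\le C\ell^{7/2}/\sqrt\nu$ by Lemma \ref{l:local}. Applying that lemma to each average that defines $\M$ shows that the second term is $\sum_{r'}M_{rr'}U_{ir'}+O(\eta\ell^{7/2}/\sqrt\nu)$.

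The third term has mean zero given $\F_\tau$, by Proposition \ref{p:phi} and $t-2\ge\tau$. So does the fourth, because $\tilde\varphi_{t,r,j}-\varphi_{t,r,j}$ is $\F_{t-1}$-measurable. By \eqref{e:pilot}, multiplying either term by $\nu/\eta$ gives a local sum of degree two with $\F_\tau$-measurable matrices and coefficients. Both terms are thus $O(\eta\ell^{7/2}/\sqrt\nu)$, by the conditional part of Lemma \ref{l:local}. The fifth term is $O(\ell^2\eta^2)$ on $\cG$.

It follows that $|\mathbf g-\zeta-\M(U_{ir})_{r\ne i}|_\infty\le C\ell^2\eta^2$ and $|\mathbf g|_\infty\le C\eta$. Define $Z_{t,j}=\sum_ry_r\varphi_{t,r,j}$ and $\xi_{t,j}=Z_{t,j}\psi_{t,ij}$ for $\tau+2\le t\le T-1$, and set both to zero at other dates. By \eqref{e:Minv},
\begin{equation}\label{e:lin2}
\hat a_{ik}-a_{ik}=\y^\top\zeta+O(\ell^2\eta^2)=\avg\xi_{t,j}+o_p(\nu^{-1/2}).
\end{equation}

\emph{Step 4: A martingale and its variance.} By \eqref{e:psi}, $\sum\xi_{t,j}=\sum D_{t,j}$, where
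\[
D_{t,j}=Z_{t,j}(S_{t,ij}\lambda_{t,ij}-J_{t,ij})+Z_{t-1,j}S_{t-1,ij}u_{t,ij},\qquad\tau+2\le t\le T.
\]
At each date, reveal the cells outside row $i$ first, and then the cells of row $i$ one at a time. The variable $Z_{t,j}$ is known before row $i$ is reached. So both summands of $D_{t,j}$ are martingale differences at the step that reveals $X_{t,ij}$. By orthogonality of different steps,
\[
\sigma_{ik}^2:=\nu^{-1}\sum\E D_{t,j}^2=\E\avg(\xi_{t,j}^2+2\xi_{t,j}\xi_{t-1,j}).
\]
Lemma \ref{l:basic}(a) and \eqref{e:y} give $\E Z_{t,j}^4+\E D_{t,j}^4\le C$. In particular $\sigma_{ik}^2\le C$.

For a lower bound, view $D_{t+1,j}$ as a function of $X_{t+1,ij}$, given everything revealed earlier. Its first summand vanishes at the values $2$ and $3$, because $Z_{t+1,j}\ne0$ forces $X_{t,ij}=0$. Its values at $3$ and $2$ thus differ by $Z_{t,j}S_{t,ij}$. For any constant $C_1$, there is therefore $c(C_1)>0$ with
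\[
\E D_{t+1,j}^2\ge c(C_1)\,\E\bigl(Z_{t,j}^2S_{t,ij}\ind\{\lambda_{t+1,ij}\le C_1\}\bigr).
\]
Given $\F_{t-1}$, the variable $Z_{t,j}$ is independent of $S_{t,ij}$. Its conditional variance is $\ind\{X_{t-1,ij}=0\}\sum_ry_r^2S_{t-1,rj}\lambda_{t,rj}$. Hence $\E\avg Z_{t,j}^2S_{t,ij}\ge y_k^2\alpha_k\ge c$. By Cauchy--Schwarz and Markov's inequality, the restriction $\lambda_{t+1,ij}\le C_1$ removes at most $CC_1^{-1/2}$ from this expectation. A large $C_1$ gives $\sigma_{ik}^2\ge c$.

\emph{Step 5: Normality and studentization.} Both $\sum D_{t,j}^2$ and $\sum(\xi_{t,j}^2+2\xi_{t,j}\xi_{t-1,j})$ have the form $\sum_{r,r'}y_ry_{r'}F_{rr'}$. Each $F_{rr'}$ is a local sum of degree four with at most $2\nu$ terms. By Lemma \ref{l:local} and \eqref{e:y}, both sums are within $C\ell^{11/2}\sqrt\nu=o(\nu)$ of $\nu\sigma_{ik}^2$. Moreover, $\nu^{-2}\sum\E D_{t,j}^4\to0$. The martingale central limit theorem and \eqref{e:lin2} give $\sqrt\nu(\hat a_{ik}-a_{ik})/\sigma_{ik}\xrightarrow{d}\mathcal N(0,1)$.

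Finally, on $\cG$ we have $|\xi_{t,j}|\le C\ell^2$, while \eqref{e:pilot} and \eqref{e:Minv} give $|\hat\xi_{t,j}-\xi_{t,j}|\le C\ell^4\eta$. Replacing $\xi$ by $\hat\xi$ thus changes the variance estimate by at most $C\ell^6\eta\to0$. Hence $\hat\sigma_{ik}^2-\sigma_{ik}^2\xrightarrow{p}0$. The statement for $\B$ follows by transposition. \qed

\end{document}
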